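\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bM}{\bm{M}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A termination criterion that certifies the Bayes error for\\ stochastic gradient descent at every constant step-size}
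\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On non-separable data, constant step-size stochastic gradient descent (SGD) for the logistic loss does not converge, and the average of its iterates is biased. We show that, for two Gaussian classes with an arbitrary unknown common covariance, the bias disappears at every step-size if each iterate is weighted by the second derivative of the loss at the observed margin. This leads to an inexpensive termination test. Given $\varepsilon$ and $\delta$, the test returns a classifier whose error is $1+O(\varepsilon)$ times the Bayes error with probability $1-\delta$. Its expected running time is of the optimal order $d/\varepsilon$ at fixed class separation, and the condition number enters only a lower-order term. A variant covers the hinge loss and heavy-tailed elliptical data. We also give a one-sample margin test for which the expected last iterate points exactly along the ridge-regularized Fisher discriminant.
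\end{abstract}

\section{Introduction}
A linear classifier $\bt\in\R^d$ is commonly trained by applying stochastic gradient descent (SGD) to
\begin{equation}\label{eq:problem}
\min_{\bt\in\R^d} f(\bt):=\bE_{\bxi\sim\mathcal{P}_*}\,\ell(\bxi^T\bt),
\end{equation}
where $\bxi$ is a feature vector multiplied by its $\pm1$ label and $\ell$ is the logistic or hinge loss. \citet{BPV} asked when such a run should be stopped if the step-size $\alpha$ is constant. They stressed that the target is the probability of misclassification and not the value of $f$, and they proposed to stop at the first sample with margin $\bxi^T\bt\ge1$. For Gaussian classes with covariance $\sigma^2I_d$ they bounded the expected running time, and they showed that the output is nearly optimal when $\sigma$ is small.

An isotropic covariance hides the main difficulty, because symmetry then forces the mean of every iterate onto the optimal line. For a general covariance the margin test can return a classifier that is hardly better than a coin flip, although the Bayes error is almost zero (Section~\ref{sec:test}). Running longer is not by itself a remedy. The iterates keep fluctuating, and their average points in a wrong direction (Theorem~\ref{thm:uniform}). The usual response is to shrink the step-size or to change the recursion. We ask whether this is necessary:
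\begin{center}
Can plain SGD, with any fixed step-size, be stopped with a certificate\\ of a prescribed accuracy relative to the Bayes classifier?
\end{center}
We show that it can, provided that the right average of the run is returned. If $m_k$ is the margin that SGD computes at the iterate $\bt_k$, this average is
\begin{equation}\label{eq:average}
\bar\bt_n:=\frac{\sum_{k<n}\ell''(m_k)\,\bt_k}{\sum_{k<n}|\ell'(m_k)|}.
\end{equation}

\paragraph{Our contributions.} Let the classes be $N(\pm\bmu,\Sigma)$, with $\bmu$ and $\Sigma$ unknown, and let $\err^*$ be the Bayes error. For the logistic loss we prove the following.
\begin{enumerate}
\item For every $\alpha>0$, an explicit test stops SGD at a time $T$ at which $\bar\bt_T$ has error at most $(1+O(\varepsilon))\,\err^*$, with probability $1-\delta$ (Theorem~\ref{thm:accuracy}). The guarantee is non-asymptotic. The test uses no validation set and costs $O(d)$ per iteration.
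\item For small $\varepsilon$ and large $d$, $\bE[T]$ is at most about $d/(\varepsilon\,\err^*)$ (Theorem~\ref{thm:time}). This leading term is free of the condition number of $\Sigma$, and it persists for step-sizes almost $d$ times the customary $1/\tr\Sigma$. It is within a factor $4$ of the sample size needed by the exact minimizer of the empirical logistic loss. Every sequential procedure needs about $d/\varepsilon$ samples (Theorem~\ref{thm:lower}).
\item The weights cannot be dropped. Unless $\bmu$ is an eigenvector of $\Sigma$, the uniform average stays away from the Bayes error for every sufficiently small $\alpha$ (Theorem~\ref{thm:uniform}).
\end{enumerate}
Two further results cover the hinge loss as well. With weights computed from eight margins, a certificate is available for elliptical distributions with only two moments (Theorem~\ref{thm:elliptical}). Finally, \citet{BPV} left the connection between their test and regularization for future work. We give a randomized one-sample margin test whose expected output is a positive multiple of $(\Sigma+rI_d)^{-1}\bmu$, for any chosen $r>0$ (Theorem~\ref{thm:ridge}).

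\paragraph{Related works.} Diagnostics for constant step-size SGD aim to detect stationarity and do not certify accuracy; see \citet{Pesme} and the references there. \citet{ALBJ} give certified stopping rules for strongly convex objectives, and their $1/n$ rates use decreasing step-sizes. \citet{JPS} analyze the discrepancy principle for constant step-size SGD on least squares. For Gaussian mixtures, \citet{BLR} prove that full-batch gradient descent is minimax optimal for a class of covariance spectra. Their results cover $d\ge n$, which ours do not, but their stopping time depends on the unknown optimal classifier.

For the square loss, averaged SGD attains the rate $1/n$ at constant step-sizes below a stability threshold. For the logistic loss, \citet{BM}, who proved this, replace SGD by an online Newton recursion. Unmodified SGD on a non-quadratic loss has a bias of order $\alpha$. Richardson--Romberg extrapolation over several runs raises this order when $\alpha$ is small, but does not remove the bias \citep{DDB,HZCX}. The work closest to ours is \citet{BB}. They also exploit the vanishing of the mean gradient along the run, and they average predictions, which yields a nonlinear predictor. Weights involving the sample curvature appear in \citet{WZW} for one-dimensional least squares. We are not aware of an earlier average of the iterates that is exactly consistent for the logistic or hinge loss at a fixed step-size and a general covariance.

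It is classical that, for Gaussian or elliptical features, the \emph{minimizers} of many losses share a direction \citep{Brillinger,LiDuan}. We apply the same identities along a trajectory that need not come near a minimizer. Our concentration bound combines the Gaussian change of variables formula \citep[see][]{Ramer} with the variational method of \citet{CG} and the truncated posterior of \citet{Zh}. For least squares, \citet{NR} showed that geometric averaging of the iterates amounts to ridge regression. Theorem~\ref{thm:ridge} is an exact analogue for two non-quadratic losses.

\section{Background and preliminaries}\label{sec:background}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\bv}_\Sigma:=\norm{\Sigma^{1/2}\bv}$, and $t_\pm:=\max(\pm t,0)$. Unless stated otherwise, $c$ and $C$ are universal positive constants, and $C'$ may depend on every parameter except the accuracy $\varepsilon$.

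\paragraph{Normal distributions.} Let $\varphi$ and $\Phi^c$ be the density and upper tail of $Z\sim N(0,1)$. If $\bxi\sim N(\bmu,\Sigma)$ and $h$ is Lipschitz, then the identity of \citet{Stein} reads
\begin{equation}\label{eq:stein}
\bE[h(\bxi^T\bt)\,\bxi]=\bE[h(\bxi^T\bt)]\,\bmu+\bE[h'(\bxi^T\bt)]\,\Sigma\bt .
\end{equation}
The hazard rate $\Psi:=\varphi/\Phi^c=-(\log\Phi^c)'$ satisfies, for all real $t$,
\begin{equation}\label{eq:hazard}
0<\Psi'(t)<1,\qquad \Psi(t)^2\le t^2+2,\qquad t\le\Big(1-\frac1{t^2+3}\Big)\Psi(t).
\end{equation}
The first fact is due to \citet{Sampford}. The second follows from the first and $\Psi'=\Psi^2-t\Psi$. The third is trivial for $t\le0$, and for $t>0$ it is the bound $1/\Psi(t)\le(t^2+2)/(t^3+3t)$ from Laplace's continued fraction. We also use the fact that a Gaussian vector with a given covariance is most likely to lie in a centered ball when its mean is zero \citep{Anderson}. Finally, $X:=\norm{\bxi-\bmu}^2/\tr\Sigma$ is a convex combination of $\chi^2_1$ variables, so Jensen's inequality gives
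\begin{equation}\label{eq:chisq}
\bE[e^{X/4}]\le\sqrt2 .
\end{equation}

\paragraph{Martingales and stopping times.} The samples $\bxi_1,\bxi_2,\ldots$ are independent with law $\mathcal{P}_*$, and $\cF_k:=\sigma(\bxi_1,\ldots,\bxi_k)$. We use optional stopping only at bounded stopping times. We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

\section{Stopping criterion for stochastic gradient descent}\label{sec:test}
As in \citet{BPV}, the classes are balanced and centered, and the label is absorbed into the sample. Put $g:=-\ell'$. For the hinge loss $g(m)=1_{\{m\le1\}}$. For the logistic loss $\ell(m)=\log(1+e^{-m})$ we have
\[
g(m)=\frac1{1+e^m},\qquad b(m):=\ell''(m)=g(m)(1-g(m))\le\tfrac14 .
\]
SGD with step-size $\alpha>0$ is the recursion
\begin{equation}\label{eq:sgd}
\bt_0=\bm0,\qquad m_k:=\bxi_{k+1}^T\bt_k,\qquad \bt_{k+1}=\bt_k+\alpha\,g(m_k)\,\bxi_{k+1}.
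\end{equation}
Unless stated otherwise, the loss is logistic and the following assumption is in force.

\begin{assumption}\label{ass:gauss}
$\mathcal{P}_*=N(\bmu,\Sigma)$ with $\bmu\ne\bm0$ and $\lambda I_d\preceq\Sigma\preceq\Lambda I_d$. Only the numbers $0<\lambda\le\Lambda$ are known.
\end{assumption}

The bounds $\lambda,\Lambda$ may be crude, since they affect only a lower-order term of the running time.

\subsection{Stopping criterion}
\paragraph{Optimal classifiers.} For $\bt\neq\bm0$ let
\[
S(\bt):=\frac{\bmu^T\bt}{\norm{\bt}_\Sigma},\qquad \Delta:=\sqrt{\bmu^T\Sigma^{-1}\bmu},\qquad \err(\bt):=\bP(\bxi^T\bt\le0)=\Phi^c(S(\bt)).
\]
Then $|S(\bt)|\le\Delta$, and the least error $\err^*=\Phi^c(\Delta)$ is attained exactly at the positive multiples of Fisher's discriminant $\Sigma^{-1}\bmu$. We also write $a(\bt):=\bE[g(\bxi^T\bt)]$ and $\beta(\bt):=\bE[b(\bxi^T\bt)]$.

\begin{lemma}\label{lem:basic}
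\begin{enumerate}
\item[(a)] If $\norm{\bt-\Sigma^{-1}\bmu}_\Sigma^2\le\varepsilon<\Delta^2$, then $S(\bt)\ge\sqrt{\Delta^2-\varepsilon}$ and $\err(\bt)\le\err^*\exp(\varepsilon\sqrt{1+2/\Delta^2})$.
\item[(b)] The Bayes error is $\err^*$, and $a(\bt)\ge\err^*$ for all $\bt$.
\item[(c)] The minimizer of $f$ is $\bt^*=2\Sigma^{-1}\bmu$, and $\bE[g(\bxi^T\bt^*)^2\bxi\bxi^T]=\nabla^2f(\bt^*)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The squared distance from $\Sigma^{-1/2}\bmu$ to the line spanned by $\Sigma^{1/2}\bt$ is $\Delta^2-S(\bt)^2$, so this number is at most $\varepsilon$. Also $S(\bt)>0$ because $\varepsilon<\Delta^2$. Hence $\log(\err(\bt)/\err^*)\le\Psi(\Delta)(\Delta-S(\bt))\le\Psi(\Delta)\varepsilon/\Delta$, and \eqref{eq:hazard} applies.

(b) The density $\pi$ of $\bxi$ satisfies $\pi(-\bz)=e^{-\bz^T\bt^*}\pi(\bz)$. The Bayes error $\frac12\int\min(\pi(\bz),\pi(-\bz))\,d\bz$ therefore equals $\err(\bt^*)=\err^*$. Since $g(-m)=1-g(m)$, the number $a(\bt)$ is half the integral of a pointwise convex combination of $\pi(\bz)$ and $\pi(-\bz)$.

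(c) Substitute $\bz\mapsto-\bz$. The identity $g(-m)e^{-m}=g(m)$ gives $\nabla f(\bt^*)=-\nabla f(\bt^*)$, and the identity $g(-m)^2e^{-m}=b(m)$ gives the second claim.
\end{proof}

To see why a new test is needed, run the test $m_k\ge1$ of \citet{BPV} with the hinge loss. Every step before termination has $g=1$, so the output is $\alpha$ times the sum of the samples used. As $\alpha\to0$ their number tends to infinity, and the direction of the output tends to that of $\bmu$. For $\bmu=(t,t)$ and $\Sigma=\mathrm{diag}(1,t^4)$ we have $S(\bmu)\le2t$ and $\Delta\ge1/t$. Thus $\err(\bmu)\to\frac12$ while $\err^*\to0$ as $t\to0$.

\paragraph{The weighted average.} By \eqref{eq:stein},
\begin{equation}\label{eq:gradient}
\nabla f(\bt)=\beta(\bt)\,\Sigma\bt-a(\bt)\,\bmu .
\end{equation}
The gradient is nonlinear only through two scalars, and a single margin estimates both without bias. The next lemma sums this relation along the run. Write $g_k:=g(m_k)$, $b_k:=b(m_k)$, and
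\[
A_n:=\sum_{k<n}g_k,\qquad \bnu:=\Sigma^{-1/2}\bmu,\qquad \bu_k:=\Sigma^{1/2}\bt_k,\qquad \bw_k:=\Sigma^{-1/2}(\bxi_k-\bmu).
\]

\begin{lemma}[Exact error formula]\label{lem:identity}
The sequence $\bM_n:=\sum_{k<n}(g_k\bw_{k+1}+b_k\bu_k)$ is a martingale, and the average \eqref{eq:average} satisfies
\[
\Sigma^{1/2}\bar\bt_n-\bnu=\frac{1}{A_n}\Big(\bM_n-\frac1\alpha\Sigma^{-1/2}\bt_n\Big)\qquad(n\ge1).
\]
\end{lemma}
\begin{proof}
The martingale property is \eqref{eq:stein} with $h=g$. Summing \eqref{eq:sgd} gives $\alpha^{-1}\Sigma^{-1/2}\bt_n=A_n\bnu+\sum_{k<n}g_k\bw_{k+1}$, and $\sum_{k<n}b_k\bu_k=A_n\Sigma^{1/2}\bar\bt_n$ by definition.
\end{proof}

\paragraph{Termination test.} Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and define
\[
U_n:=2A_n+4\sum_{k<n}b_k^2\,(\bxi_{k+2}^T\bt_k)^2,\qquad x_n:=\log\frac{(8+\varepsilon A_n)^2}{\delta},\qquad R_n:=\max_{k\le n}\norm{\bt_k}.
\]
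We return $\bar\bt_T$, where $T$ is the first $n\ge1$ such that
\begin{equation}\label{eq:test}
A_n\ \ge\ \frac1{\sqrt\varepsilon}\Big(\sqrt{dA_n}+2\sqrt{x_nU_n}+\frac{\norm{\bt_n}}{\alpha\sqrt\lambda}\Big)+(d+x_n)\Lambda R_n^2 .
\end{equation}
With only its first term, the test would read $A_n\ge d/\varepsilon$. In words, SGD is stopped once it has made about $d/\varepsilon$ soft mistakes.

\begin{algorithm}[ht]
\textbf{initialize:} $\bt_0=\bz=\bm0$, $A_0=U_0=R_0=0$, $\bxi_1\sim\mathcal{P}_*$\\
\textbf{for} $n=1,2,\ldots$\\
\qquad $m\leftarrow\bxi_n^T\bt_{n-1}$,\quad $\bt_n\leftarrow\bt_{n-1}+\alpha g(m)\bxi_n$,\quad $\bz\leftarrow\bz+b(m)\bt_{n-1}$\\
\qquad Draw the next training sample $\bxi_{n+1}\sim\mathcal{P}_*$\\
\qquad Update $A_n$, $U_n$ and $R_n$\\
\qquad \textbf{if} \eqref{eq:test} holds \textbf{then return} $\bz/A_n$\\
\textbf{end}
\caption{SGD with a certified termination test}\label{alg:main}
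\end{algorithm}

Algorithm~\ref{alg:main} leaves the iterates unchanged. It adds two inner products and one vector update per iteration.

\section{Analysis of stopping criterion}\label{sec:analysis}
We state all results first and then prove them in order. Theorems~\ref{thm:accuracy} and~\ref{thm:time} are the main ones.

\begin{theorem}[Accuracy]\label{thm:accuracy}
For every $\alpha>0$, with probability at least $1-\delta$, every $n\geq 1$ that satisfies \eqref{eq:test} also satisfies
\[
\norm{\bar\bt_n-\Sigma^{-1}\bmu}_\Sigma^2\le\varepsilon .
\]
In particular, if $\varepsilon<\Delta^2$, then with this probability the output of Algorithm~\ref{alg:main} obeys
\[
S(\bar\bt_T)\ge\sqrt{\Delta^2-\varepsilon}\qquad\text{and}\qquad\err(\bar\bt_T)\le\err^*\exp\big(\varepsilon\sqrt{1+2/\Delta^2}\big).
\]
\end{theorem}

\begin{theorem}[Running time]\label{thm:time}
For every $\alpha>0$, with $K:=5(\Delta^2+3)^3(1+\alpha\tr\Sigma)$,
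\[
\bE[T]\le\frac{\big(\sqrt d+C\sqrt{K\log(dK/\delta)}\big)^2}{\varepsilon\,\err^*}+\frac{C'\log(e/\varepsilon)}{\sqrt\varepsilon}.
\]
\end{theorem}

The remainder is made explicit in \eqref{eq:remainder}. For fixed $\Delta$ and $\delta$, the numerator of the first term is $(1+o(1))d$ as $d\to\infty$ whenever $\alpha\tr\Sigma=o(d/\log d)$. The next theorem shows that the order $d/\varepsilon$ cannot be improved near any mean, even if $\Sigma$ is known and computation is free.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $d\ge2$, $\Sigma$ and $\delta$. For each $\varepsilon$, consider a possibly randomized sequential procedure that reads $N_\varepsilon<\infty$ samples and returns $\hat\bt\ne\bm0$ with $\bP_{\bmu}(S(\hat\bt)^2\ge\Delta^2-\varepsilon)\ge1-\delta$ for every $\bmu\neq\bm0$. Then for every nonempty open set $\mathcal{O}\subset\R^d$,
\[
\liminf_{\varepsilon\to0}\ \sup_{\bmu\in\mathcal{O}}\ \varepsilon\,\bE_{\bmu}[N_\varepsilon]\ge(1-\delta)(d-1)-\sqrt{2\delta(d-1)} .
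\]
\end{theorem}

The two bounds differ by the factor $1/\err^*$. It tends to $2$ as $\Delta\to0$ and is large for well separated classes. Logistic regression itself pays this factor, as the efficiency calculation of \citet{Efron} shows. Indeed, the minimizer $\hat\bt_n$ of the empirical logistic loss has asymptotic covariance $\nabla^2f(\bt^*)^{-1}/n$, and $\Sigma^{-1/2}\nabla^2f(\bt^*)\Sigma^{-1/2}$ acts as the scalar $\beta(\bt^*)$ on $\bnu^\perp$. Hence $n(\Delta^2-S(\hat\bt_n)^2)$ converges in law to $\chi^2_{d-1}/(4\beta(\bt^*))$. Since $b\le\min(g,1-g)$, we have $\beta(\bt^*)\le\err^*$. For large $d$, exact minimization thus needs at least about $d/(4\varepsilon\,\err^*)$ samples.

\begin{theorem}[Uniform averaging fails]\label{thm:uniform}
Suppose that $\bmu$ is not an eigenvector of $\Sigma$. There are $c_0,\alpha_0>0$, depending on $\bmu$ and $\Sigma$, such that for each $\alpha\in(0,\alpha_0)$, almost surely,
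\[
\liminf_{n\to\infty}\ \err\Big(\frac1n\sum_{k<n}\bt_k\Big)\ge\err^*+c_0\alpha^2 .
\]
\end{theorem}

For the hinge loss $\ell''$ is a point mass, and for non-Gaussian data \eqref{eq:stein} fails. A different weight handles both difficulties.

\begin{assumption}\label{ass:elliptical}
$\bxi=\bmu+\Sigma^{1/2}\bw$, where $\Sigma\succeq\lambda I_d$, the law of $\bw$ is rotation invariant, and $\bE[\bw\bw^T]=I_d$. The coordinate $w_1$ has a density bounded by $B$, and $\bP(w_1\ge\Delta)>0$. The numbers $\lambda>0$ and $B$ are known.
\end{assumption}

This includes multivariate $t$-distributions with more than two degrees of freedom. Now $\err(\bt)=\bP(w_1\ge S(\bt))$, so the best linear classifier is still $\Sigma^{-1}\bmu$, with error $\err^*=\bP(w_1\ge\Delta)$. Let $m_{k,i}:=\bxi_{k+i}^T\bt_k$ be the margins of the next training samples, and define
\[
q_k:=\frac{(g(m_{k,1})-g(m_{k,2}))(m_{k,2}-m_{k,1})}{\sum_{i=4}^8(m_{k,i}-m_{k,3})^2},\qquad \tilde\bt_n:=\sum_{k<n}q_k\bt_k,
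\]
with $q_k:=0$ if $\bt_k=\bm0$. Put $d_B:=(\sqrt d+180B^2)^2$ and $n_j:=2^j\lceil d_B/(\delta\varepsilon)\rceil$. Let $\tilde T$ be the first $n_j$, $j\ge1$, such that
\begin{equation}\label{eq:test2}
A_{n_j}\ge\frac1{\sqrt\varepsilon}\Big(\sqrt{j(j+1)\,d_B\,n_j/\delta}+\frac{\norm{\bt_{n_j}}}{\alpha\sqrt\lambda}\Big).
\end{equation}

\begin{theorem}[Hinge loss and heavy tails]\label{thm:elliptical}
Let Assumption~\ref{ass:elliptical} replace Assumption~\ref{ass:gauss}, let the loss be logistic or hinge, and let $\varepsilon<\Delta^2$. For every $\alpha>0$ we have $\bP(\tilde T>t/\varepsilon)\le C'/t$ for all $t>0$, and $S(\tilde\bt_{\tilde T})\ge\sqrt{\Delta^2-\varepsilon}$ with probability at least $1-\delta$.
\end{theorem}

Last, we return to tests that look at one margin and output the last iterate. Fix $r>0$. Let $T_r$ be the time of the rule that, on seeing $m_k$, stops and returns $\bt_k$ with probability $p(m_k)$, where
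\begin{equation}\label{eq:p}
p(m):=\begin{cases}
\exp\big(\frac{m-1}{\alpha r}\big)\,1_{\{m\le1\}}&\text{(hinge)},\\[1ex]
1-\frac{1+e^m}{\alpha r}\int_m^\infty\exp\big(-\frac{t-m+e^t-e^m}{\alpha r}\big)\,dt&\text{(logistic)}.
\end{cases}
\end{equation}

\begin{theorem}[Early stopping is ridge regularization]\label{thm:ridge}
For either loss and all $\alpha,r>0$, we have $\bE[T_r]<\infty$, and $\bE[\bt_{T_r}]$ is a positive multiple of $(\Sigma+rI_d)^{-1}\bmu$.
\end{theorem}

\subsection{Accuracy, proof of Theorem~\ref{thm:accuracy}}
By Lemma~\ref{lem:identity} we need an observable bound on $\norm{\bM_n}$. We start from an exact exponential form of Stein's identity.

\begin{lemma}\label{lem:ramer}
Let $\bw\sim N(\bm0,I_d)$, let $\bu,\bv\in\R^d$ satisfy $|\bu^T\bv|<4$, and put $m:=\bu^T(\bnu+\bw)$. Then
\[
\bE\Big[\big(1+b(m)\,\bu^T\bv\big)\exp\big(g(m)\,\bv^T\bw-\tfrac12g(m)^2\norm{\bv}^2\big)\Big]=1 .
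\]
\end{lemma}
\begin{proof}
The map $\bw\mapsto\bw':=\bw-g(m)\bv$ has Jacobian determinant $1+b(m)\bu^T\bv>0$. The number $\bu^T(\bnu+\bw')=m-g(m)\bu^T\bv$ is a strictly increasing function of $m$ with range $\R$. So $\bw'$ determines $m$, and then $\bw=\bw'+g(m)\bv$. The map is therefore a diffeomorphism of $\R^d$. Apply the change of variables formula to the integral of the standard normal density.
\end{proof}

Define
\[
s_k:=\norm{\bu_k},\qquad\bar s_n:=\max_{k<n}s_k,\qquad Y_n:=\sum_{k<n}b_k^2s_k^2,\qquad\hat Y_n:=\sum_{k<n}b_k^2(\bxi_{k+2}^T\bt_k)^2 .
\]

\begin{lemma}\label{lem:concentration}
Fix $\gamma,\eta>0$ and $\delta'\in(0,1)$. Each of the following holds with probability at least $1-\delta'$.
\begin{enumerate}
\item[(a)] For all $n$ and all $\rho>0$ with $(\rho+\sqrt{\gamma d})\,\bar s_n\le8/3$,
\[
\rho\norm{\bM_n}\le\log\frac2{\delta'}+\frac{\rho^2}{2\gamma}+\frac{\rho^2}2(A_n+2Y_n)+\frac\gamma2(dA_n+2Y_n).
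\]
\item[(b)] For all $n$ with $\eta\bar s_n^2\le16$, we have $Y_n\le2\hat Y_n+\frac2\eta\log\frac1{\delta'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $L_n(\bv)$ be the product over $k<n$ of the factors $(1+b_k\bu_k^T\bv)\exp(g_k\bv^T\bw_{k+1}-\frac12g_k^2\norm{\bv}^2)$, where a factor is replaced by $1$ if $|\bu_k^T\bv|>8/3$. By Lemma~\ref{lem:ramer}, $L_n(\bv)$ is a positive martingale. So is its integral against $\Pi:=N(\bm0,\gamma I_d)$. By Ville's inequality, with probability at least $1-\delta'$ we have $\int L_n\,d\Pi\le1/\delta'$ for all $n$. On this event Jensen's inequality gives, for all $n$ and all compactly supported probability measures $Q\ll\Pi$,
\begin{equation}\label{eq:variational}
\int\log L_n\,dQ\le\log\frac1{\delta'}+\int\log\frac{dQ}{d\Pi}\,dQ .
\end{equation}
We may assume $\bM_n\ne\bm0$. Let $Q$ be the law of $\rho\bM_n/\norm{\bM_n}+\bz$, where $\bz$ has law $\Pi$ conditioned on $\norm{\bz}^2\le\gamma d$. The conditioning event has probability at least $\frac12$, because the median of $\chi^2_d$ is below its mean. By symmetry, $\bz$ has mean zero and covariance at most $\gamma I_d$. Hence the last integral in \eqref{eq:variational} is at most $\log2+\rho^2/(2\gamma)$.

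On the support of $Q$ no factor is replaced, and $b_k\bu_k^T\bv\ge-2/3$. Using $\log(1+t)\ge t-t^2$ for $t\ge-2/3$, and $g_k^2\le g_k$, we get
\[
\log L_n(\bv)\ge\bv^T\bM_n-\tfrac12A_n\norm{\bv}^2-\sum_{k<n}b_k^2(\bu_k^T\bv)^2 .
\]
Therefore $\int\log L_n\,dQ\ge\rho\norm{\bM_n}-\frac12A_n(\rho^2+\gamma d)-Y_n(\rho^2+\gamma)$. Insert this in \eqref{eq:variational}.

(b) If $X$ is normal with any mean and variance $s^2$, and $t\geq0$ satisfies $ts^2\le1$, then $\bE[e^{-tX^2}]\le(1+2ts^2)^{-1/2}\le e^{-ts^2/2}$. Apply this conditionally on $\cF_{k+1}$, with $X=\bxi_{k+2}^T\bt_k$ and $t=\eta b_k^2\le\eta/16$. It shows that the product of $\exp\big(\eta b_k^2(\frac12s_k^2-(\bxi_{k+2}^T\bt_k)^2)\big)$ over those $k<n$ with $\eta s_k^2\le16$ is a supermartingale for $(\cF_{n+1})$. Ville's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
For each integer $j\ge1$ apply Lemma~\ref{lem:concentration} with $\gamma_j:=\varepsilon2^{-j}$, $\eta_j:=16\gamma_j$ and $\delta_j:=\delta2^{-j-1}$. All conclusions hold together with probability at least $1-\delta$. On this event take any $n$ that satisfies \eqref{eq:test}. We drop the index $n$ and put $y:=\varepsilon A$. The test implies
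\begin{equation}\label{eq:consequences}
\sqrt{dA}+2\sqrt{xU}\le\sqrt\varepsilon A,\qquad (d+x)\bar s^2\le A .
\end{equation}
Note that $x\ge\log64>4$. Since $U\ge2A$, the first inequality gives $y\ge8x$.

We first bound $Y$. Choose $j$ with $x/(2y)<2^{-j}\le x/y$. Then $j\ge1$, $\log(1/\delta_j)\le\log(y/\delta)\le x$, and $8x/A<\eta_j\le16x/A$. By \eqref{eq:consequences}, $\eta_j\bar s^2\le16$. Part (b) gives $Y\le2\hat Y+A/4$, and hence $A+2Y\le U$.

Next we bound $\bM$. Put $W:=\sqrt{dA+U}$ and $\rho_0:=\sqrt{x/U}$. Choose a new integer $j$ with $\rho_0/W<\varepsilon2^{-j}\le2\rho_0/W$, and let $\rho:=\varepsilon2^{-j}W\in(\rho_0,2\rho_0]$. From \eqref{eq:consequences} we have $W\le\sqrt\varepsilon A$ and $\sqrt U\le\sqrt\varepsilon A/(2\sqrt x)$. Together with $U\ge2A$ this yields
\[
\frac{2x}{y^2}<2^{-j}\le\frac{\sqrt{2x/d}}{y}.
\]
Thus $j\ge1$ and $\log(2/\delta_j)\le\log(y^2/\delta)\le x$. Moreover $\rho^2\le2x/A$ and $\gamma_jd\le\sqrt{2xd}/A\le(x+d/2)/A$. It follows that
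\[
(\rho+\sqrt{\gamma_jd})^2\,\bar s^2\le\frac{6x+d}{A}\,\bar s^2\le6<(8/3)^2 .
\]
Part (a) therefore applies. Dividing it by $\rho$,
\[
\norm{\bM}\le\frac x\rho+\frac{\rho U}2+W\le\frac32\sqrt{xU}+\sqrt{dA}+\sqrt U\le\sqrt{dA}+2\sqrt{xU}.
\]
Since $\norm{\Sigma^{-1/2}\bt_n}\le\norm{\bt_n}/\sqrt\lambda$, Lemma~\ref{lem:identity} and \eqref{eq:test} give $\norm{\Sigma^{1/2}\bar\bt_n-\bnu}\le\sqrt\varepsilon$. The claims about the output follow from Lemma~\ref{lem:basic}(a), because $T<\infty$ almost surely by Theorem~\ref{thm:time}.
\end{proof}

\subsection{Running time, proof of Theorem~\ref{thm:time}}
By Lemma~\ref{lem:basic}(b), $A_n$ grows linearly. We show that $U_n$ is at most $KA_n$ on average and that $R_n$ grows logarithmically. Put $J:=\Delta^2+3$.

\begin{lemma}\label{lem:onestep}
For every $\bt$, with $m:=\bxi^T\bt$,
\[
\norm{\bt}_\Sigma^2\,\beta(\bt)\le3J^2a(\bt)-J\,\bE[m\,g(m)],\qquad \bE[g(m)\norm{\bxi}^2]\le10J\,a(\bt)\tr\Sigma .
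\]
\end{lemma}
\begin{proof}
For the first claim we may assume $s:=\norm{\bt}_\Sigma>0$. Write $S,a,\beta$ for the values at $\bt$, so that $m\sim N(sS,s^2)$. Let $L$ have the logistic density $b$. Then $g(t)=\bP(L>t)$, and so
\[
a=\bE[\Phi^c(S-L/s)]\ge\tfrac12\Phi^c(S),\qquad s\beta=\bE[\varphi(S-L/s)] .
\]
By \eqref{eq:hazard}, $\Psi(S-L/s)\ge\Psi(S)-L_+/s$. Therefore $s^2\beta\ge as\Psi(S)-\bE[L_+\Phi^c(S-L/s)]$. As $\Psi$ increases, $\Phi^c(S-t)\le\Phi^c(S)e^{t\Psi(S)}$ for $t\ge0$. If $s\ge2\Psi(S)$, then $b(t)\le e^{-t}$ gives
\[
\bE[L_+\Phi^c(S-L/s)]\le\Phi^c(S)\int_0^\infty te^{-t/2}\,dt\le8a .
\]
If $s<2\Psi(S)$, then $s\Psi(S)\le2\Psi(\Delta)^2\le2(\Delta^2+2)$. In both cases $as\Psi(S)\le s^2\beta+3Ja$. Finally, $S\le(1-1/J)\Psi(S)$ by \eqref{eq:hazard}, so \eqref{eq:stein} gives
\[
\bE[m\,g(m)]=asS-s^2\beta\le(1-1/J)(s^2\beta+3Ja)-s^2\beta\le3Ja-s^2\beta/J .
\]

For the second claim, let $\tilde\bE$ be expectation under the law with density $g(m)/a\le1/\err^*$ relative to $\mathcal{P}_*$. With $X$ as in \eqref{eq:chisq}, Jensen's inequality gives $\tilde\bE[X]\le4\log(\sqrt2/\err^*)$. This is at most $4J$, because $\log(1/\err^*)\le\log2+\Delta\Psi(\Delta)\le\log2+\Delta^2+1$. Also $\norm{\bmu}^2\le\Delta^2\tr\Sigma$. Hence $\tilde\bE\norm{\bxi}^2\le2\norm{\bmu}^2+2\tilde\bE[X]\tr\Sigma\le10J\tr\Sigma$.
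\end{proof}

\begin{proposition}\label{prp:U}
For every bounded stopping time $\tau$, we have $\bE[A_\tau]\ge\err^*\,\bE[\tau]$ and $\bE[U_\tau]\le K\,\bE[A_\tau]$.
\end{proposition}
\begin{proof}
We have $\bE[A_\tau]=\bE\sum_{k<\tau}a(\bt_k)$, which gives the first claim. Next,
\[
0\le\norm{\bt_\tau}^2=\sum_{k<\tau}\big(2\alpha\,m_kg_k+\alpha^2g_k^2\norm{\bxi_{k+1}}^2\big).
\]
The second part of Lemma~\ref{lem:onestep} now yields $-\bE\sum_{k<\tau}m_kg_k\le5\alpha J\tr\Sigma\cdot\bE[A_\tau]$. The first part then yields
\[
\bE\sum_{k<\tau}s_k^2\beta(\bt_k)\le J^2(3+5\alpha\tr\Sigma)\,\bE[A_\tau].
\]
Given $\cF_k$, the variables $b_k$ and $\bxi_{k+2}^T\bt_k$ are independent, and the second moment of the latter is at most $(1+\Delta^2)s_k^2$. As $4b_k^2\le b_k$, we get $4\bE[\hat Y_\tau]\le J^3(3+5\alpha\tr\Sigma)\bE[A_\tau]$. Adding $2\bE[A_\tau]$ proves the second claim.
\end{proof}

The next lemma is an exponential drift estimate in the manner of \citet{Hajek}. Let $PF(\bt):=\bE[F(\bt+\alpha g(\bxi^T\bt)\bxi)]$ be the transition operator of SGD, and put
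\[
G^2:=\bE\norm{\bxi}^2,\qquad\omega:=\sqrt{\lambda_{\min}(\Sigma)}\;\bE[(Z-\Delta)_+],\qquad H:=\frac{2+\alpha G^2}{\omega}.
\]

\begin{lemma}[Drift equation]\label{lem:drift}
Let the loss be logistic or hinge. There are universal $c,C>0$ such that $V(\bt):=\exp(c\norm{\bt}/H)$ satisfies
\begin{equation}\label{eq:drift}
PV\le(1-\kappa)V+C\,1_{\{\norm{\bt}<H\}},\qquad\kappa:=\frac{c\alpha\omega}{4H}\in(0,1).
\end{equation}
Consequently $\sup_k\bE[V(\bt_k)]<\infty$, and $\bE[R_\tau^4]^{1/4}\le CH\log(2+\bE[\tau])$ for every bounded stopping time $\tau$.
\end{lemma}
\begin{proof}
Let $\bt'$ be the iterate after $\bt$, let $D:=\norm{\bt'}-\norm{\bt}$, and let $\eta:=c/H$ with $c\le1$. Since $\omega\le G$, we have $\eta\alpha\le c\omega/G^2\le1/G$. Hence $\eta|D|\le\eta\alpha\norm{\bxi}\le\norm{\bxi}/G\le1+\sqrt X$, with $X$ as in \eqref{eq:chisq}. This gives $PV(\bt)\le C$ for $\norm{\bt}<H$.

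Now let $\norm{\bt}\ge H$. Both losses satisfy $m\,g(m)\le1-m_-$, and $\bE[(\bxi^T\bt)_-]=\norm{\bt}_\Sigma\,\bE[(Z-S(\bt))_+]\ge\omega\norm{\bt}$. Therefore
\[
\bE[D]\le\frac{\bE\norm{\bt'}^2-\norm{\bt}^2}{2\norm{\bt}}\le-\alpha\omega+\frac{\alpha(2+\alpha G^2)}{2\norm{\bt}}\le-\frac{\alpha\omega}2 .
\]
By $e^t\le1+t+\frac12t^2e^{|t|}$ and \eqref{eq:chisq},
\[
\bE[e^{\eta D}]\le1-\tfrac12\eta\alpha\omega+C\eta^2\alpha^2G^2\le1-\eta\alpha\omega(\tfrac12-Cc).
\]
A small enough $c$ gives \eqref{eq:drift}, and iterating \eqref{eq:drift} bounds $\bE[V(\bt_k)]$. Finally, $V(\bt_k)-Ck$ is a supermartingale. Stop it at $\tau$, or earlier if $\norm{\bt_k}\ge t$. This gives $\bP(R_\tau\ge t)\le(1+C\,\bE[\tau])e^{-ct/H}$, and integration gives the moment bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
The test at index $n$ is $\cF_{n+1}$-measurable, so $\tau:=\min(T+1,N)$ is a bounded stopping time for each $N\ge2$. Either $\tau-2=0$ or \eqref{eq:test} fails at $\tau-2$. As $A_n,U_n,x_n,R_n$ are nondecreasing and $g\le1$,
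\[
A_\tau\le2+\frac1{\sqrt\varepsilon}\Big(\sqrt{dA_\tau}+2\sqrt{x_\tau U_\tau}+\frac{R_\tau}{\alpha\sqrt\lambda}\Big)+(d+x_\tau)\Lambda R_\tau^2 .
\]
Put $y:=\varepsilon\bE[A_\tau]$, $x(y):=\log((8+y)^2/\delta)$ and $l(y):=\log(2+y/(\varepsilon\,\err^*))$. The functions $x$ and $(d+x)^2$ are concave on $[0,\infty)$. Multiply by $\varepsilon$ and take expectations. The inequalities of Cauchy--Schwarz and Jensen, Proposition~\ref{prp:U} and Lemma~\ref{lem:drift} give $y\le\sqrt y\,(\sqrt d+2\sqrt{Kx(y)})+E(y)$, where
\begin{equation}\label{eq:remainder}
E(y):=2\varepsilon+C\sqrt\varepsilon\,\frac{H\,l(y)}{\alpha\sqrt\lambda}+C\varepsilon\,(d+x(y))\,\Lambda H^2l(y)^2 .
\end{equation}
Hence
\begin{equation}\label{eq:fixedpoint}
y\le\big(\sqrt d+2\sqrt{Kx(y)}\big)^2+2E(y).
\end{equation}
For $\varepsilon\le1$ we have $E(y)\le C'\sqrt\varepsilon\log(e/\varepsilon)\log^3(8+y)$. So \eqref{eq:fixedpoint} bounds $y$ uniformly in $N$ and $\varepsilon$, and then $E(y)\le C'\sqrt\varepsilon\log(e/\varepsilon)$.

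If $\varepsilon$ is so small that this last bound is at most $\frac12$, then $y\le2d+8Kx(y)+1$. This forces $y\le C(d+K\log(K/\delta))$ and $x(y)\le C\log(dK/\delta)$. Substituting in \eqref{eq:fixedpoint},
\[
y\le\big(\sqrt d+C\sqrt{K\log(dK/\delta)}\big)^2+C'\sqrt\varepsilon\log(e/\varepsilon).
\]
For the remaining $\varepsilon$ the same holds with a larger $C'$, because $y$ is bounded. Since $\bE[\tau]\le y/(\varepsilon\,\err^*)$, the theorem follows on letting $N\to\infty$.
\end{proof}

\subsection{Lower bound, proof of Theorem~\ref{thm:lower}}
\begin{proof}
Pick $\bmu_0\in\mathcal{O}$, put $t:=\varepsilon^{-1/2}$, and give $\bnu$ the prior $N(\Sigma^{-1/2}\bmu_0,I_d/t)$. Given the samples read and the internal randomness of the procedure, $\bnu$ is Gaussian with covariance $I_d/(N_\varepsilon+t)$. The number $\Delta^2-S(\hat\bt)^2$ is the squared norm of the projection of $\bnu$ on the hyperplane orthogonal to $\Sigma^{1/2}\hat\bt$. Let $X\sim\chi^2_{d-1}$ be independent of everything else. By Anderson's inequality,
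\[
1-\delta\le\bP\big(\Delta^2-S(\hat\bt)^2\le\varepsilon\big)\le\bP\big(X\le\varepsilon(N_\varepsilon+t)\big).
\]
Let $\mathcal{E}$ be the event that $X\le\varepsilon(N_\varepsilon+t)$ and $\bmu\in\mathcal{O}$. Its complement has probability $\delta_\varepsilon\le\delta+o(1)$. Since $X$ has mean $d-1$ and variance $2(d-1)$, the Cauchy--Schwarz inequality gives
\[
\varepsilon\Big(\sup_{\bmu\in\mathcal{O}}\bE_{\bmu}[N_\varepsilon]+t\Big)\ge\bE[X1_{\mathcal{E}}]\ge(1-\delta_\varepsilon)(d-1)-\sqrt{2\delta_\varepsilon(d-1)} .
\]
Let $\varepsilon\to0$ and note that $\varepsilon t\to0$.
\end{proof}

\subsection{Uniform averaging, proof of Theorem~\ref{thm:uniform}}
The argument is a small step-size expansion like that of \citet{DDB}, carried out without strong convexity.

\begin{proof}
Constants here depend only on $\bmu$ and $\Sigma$. Write $\langle F\rangle:=\frac1n\sum_{k<n}F(\bt_k)$ and $\bD:=\bt-\bt^*$. All estimates on $\langle\cdot\rangle$ hold almost surely for all large $n$. For a polynomial $F$, Lemma~\ref{lem:drift} gives $\sup_k\bE[F(\bt_k)^2]<\infty$. So $F(\bt_n)/n\to0$ almost surely, and the strong law for martingales yields
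\begin{equation}\label{eq:stationary}
\langle PF-F\rangle\to0 .
\end{equation}
We use \eqref{eq:stationary} three times.

First take $F=\norm{\bD}^4$. As $\nabla^2f$ is continuous and positive definite, $\bD^T\nabla f\ge c\min(\norm{\bD}^2,\norm{\bD})$. Hence, for small $\alpha$,
\[
PF-F\le-4c\alpha\min(\norm{\bD}^4,\norm{\bD}^3)+C\alpha^2\norm{\bD}^2+C\alpha^4\le-2c\alpha\min(\norm{\bD}^4,\norm{\bD}^3)+O(\alpha^3).
\]
For the second inequality, distinguish whether $\norm{\bD}^2$ exceeds $C\alpha/(2c)$. It follows that $\langle\min(\norm{\bD}^4,\norm{\bD}^3)\rangle=O(\alpha^2)$. Since $t^3\le\alpha^{3/2}+\alpha^{-1/2}\min(t^4,t^3)$ for $t\geq0$, H\"older's inequality gives $\langle\norm{\bD}^i\rangle=O(\alpha^{i/2})$ for $i=1,2,3$.

Next take $F=\bD\bD^T$. Then $PF-F=-\alpha(\nabla f\,\bD^T+\bD\,\nabla f^T)+\alpha^2\Gamma(\bt)$, where $\Gamma(\bt):=\bE[g(\bxi^T\bt)^2\bxi\bxi^T]$ is Lipschitz. Let $\mathcal{H}:=\nabla^2f(\bt^*)$. We have $\nabla f=\mathcal{H}\bD+O(\norm{\bD}^2)$, and $\Gamma(\bt^*)=\mathcal{H}$ by Lemma~\ref{lem:basic}(c). So $\mathcal{H}\langle\bD\bD^T\rangle+\langle\bD\bD^T\rangle\mathcal{H}=\alpha\mathcal{H}+O(\alpha^{3/2})$. As $\mathcal{H}$ is positive definite,
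\[
\langle\bD\bD^T\rangle=\tfrac\alpha2I_d+O(\alpha^{3/2}).
\]

Last take $F=\bt$, which gives $\langle\nabla f\rangle\to\bm0$. By hypothesis there is a unit vector $\bv$ with $\bv^T\bt^*=0$ and $\bv^T\bmu\ne0$. By \eqref{eq:gradient}, $\bv^T\Sigma^{-1}\nabla f=\beta(\bt)\,\bv^T\bD$. Expanding $\beta$, whose second derivatives are bounded, we obtain
\[
\beta(\bt^*)\,\bv^T\langle\bt\rangle=-\tfrac\alpha2\,\bv^T\nabla\beta(\bt^*)+O(\alpha^{3/2}).
\]
Let $m:=\bxi^T\bt^*$. By \eqref{eq:stein} and $\Sigma\bt^*=2\bmu$, the vector $\nabla\beta(\bt^*)=\bE[b'(m)\bxi]$ is a multiple of $\bmu$. It is nonzero, because its inner product with $\bt^*$ is $\bE[m\,b'(m)]<0$. Thus $|\bv^T\langle\bt\rangle|\ge c\alpha$ for small $\alpha$, while $\norm{\langle\bt\rangle}\le C$. The sine of the angle between $\Sigma^{1/2}\langle\bt\rangle$ and $\bnu$ is therefore at least $c\alpha$, and so $S(\langle\bt\rangle)\le\Delta-c\alpha^2$.
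\end{proof}

\subsection{Hinge loss and heavy tails, proof of Theorem~\ref{thm:elliptical}}
\begin{proof}
Condition on $\cF_k$ and suppose that $\bt_k\ne\bm0$. Put $\bm e:=\bu_k/\norm{\bu_k}$ and $t_i:=\bm e^T\bw_{k+i}$. The $t_i$ are independent copies of $w_1$, and
\[
q_k\bu_k=\frac{(g(m_{k,1})-g(m_{k,2}))(t_2-t_1)}{Y}\,\bm e,\qquad Y:=\sum_{i=4}^8(t_i-t_3)^2 .
\]
The denominator is independent of the numerator, and its law does not depend on $\bt_k$. From $\bP(Y\le z)\le(2B\sqrt z)^5$ we get $\bE[Y^{-2}]\le80B^4$. Hence $\zeta:=2\bE[1/Y]$ is a finite constant, and $\zeta\ge2/\bE[Y]=1/5$. Rotation invariance gives $\bE[\bw_{k+1}\,|\,\cF_k,t_1]=t_1\bm e$. Therefore
\[
\bE[q_k\bu_k\,|\,\cF_k]=-\zeta\,\bE[g_kt_1\,|\,\cF_k]\,\bm e=-\zeta\,\bE[g_k\bw_{k+1}\,|\,\cF_k].
\]
The two outer expressions also agree when $\bt_k=\bm0$, since both vanish.

Let $\tilde\bM_n:=\sum_{k<n}(g_k\bw_{k+1}+q_k\bu_k/\zeta)$. By the last identity, we may center both terms of the $k$th summand given $\cF_k$ without changing the sum. The centered first terms are martingale differences with second moment at most $d$. The centered second terms have second moment at most $2\cdot80B^4\cdot25=4000B^4$, and they are martingale differences along each residue class of $k$ modulo $8$. Thus
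\[
\big(\bE\norm{\tilde\bM_n}^2\big)^{1/2}\le\sqrt{dn}+\sqrt{8\cdot4000B^4n}\le\sqrt{d_Bn}.
\]
By Markov's inequality, with probability at least $1-\delta$ we have $\norm{\tilde\bM_{n_j}}^2\le j(j+1)d_Bn_j/\delta$ for all $j$. As in Lemma~\ref{lem:identity},
\[
\Sigma^{1/2}\tilde\bt_n/\zeta-A_n\bnu=\tilde\bM_n-\alpha^{-1}\Sigma^{-1/2}\bt_n .
\]
On this event, \eqref{eq:test2} at $n=n_j$ implies $\norm{\tilde\bt_n/(\zeta A_n)-\Sigma^{-1}\bmu}_\Sigma^2\le\varepsilon$. The bound on $S$ in Lemma~\ref{lem:basic}(a) does not use normality, and $S$ is invariant under positive scaling. This proves the accuracy claim.

For the running time, note that $g\ge\frac12$ on $(-\infty,0]$, so $a(\bt_k)\ge\err^*/2$. Chebyshev's inequality for the martingale $\sum_{k<n}(g_k-a(\bt_k))$ gives $\bP(A_n<n\,\err^*/4)\le C'/n$. Since $m\,g(m)\le1$, we have $\bE\norm{\bt_n}^2\le(2\alpha+\alpha^2G^2)n$. Hence $\norm{\bt_n}/(\alpha\sqrt{\lambda\varepsilon})$ exceeds $n\,\err^*/8$ with probability at most $C'/(\varepsilon n)$. The other term on the right of \eqref{eq:test2} is at most $n_j\sqrt{j(j+1)2^{-j}}$. This is below $n_j\err^*/8$ for all $j\ge j_0$, with $j_0$ depending only on $\err^*$. So $\bP(\tilde T>n_j)\le C'/(\varepsilon n_j)$ for $j\ge j_0$. As $\varepsilon n_{j_0}\le C'$ and $n_{j+1}=2n_j$, the tail bound follows.
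\end{proof}

\subsection{Ridge regularization, proof of Theorem~\ref{thm:ridge}}
\begin{proof}
For the logistic loss $0<p<1$, because $t-m+e^t-e^m>(1+e^m)(t-m)$ for $t>m$. Put $h:=(1-p)g$. For both losses $h$ is continuous, and differentiating \eqref{eq:p} shows that
\begin{equation}\label{eq:ode}
\alpha r\,h'=-p,
\end{equation}
except at the single point $m=1$ for the hinge loss. In particular $h$ is Lipschitz.

We first check integrability. There is an $m_0>0$ such that $\bP(-m_0\le\bxi^T\bt\le0)\ge\err^*/2$ whenever $\norm{\bt}<H$. As $p$ is continuous and positive on $[-m_0,0]$, the rule stops at each such iterate with probability at least some $p_0>0$. Let $\tilde PF(\bt):=\bE[(1-p(\bxi^T\bt))F(\bt+\alpha g(\bxi^T\bt)\bxi)]$. By \eqref{eq:drift}, the function $\tilde V:=V+C/p_0$ satisfies $\tilde P\tilde V\le\tilde V-\kappa V$. Iterating,
\[
\bE\sum_{k\le T_r}V(\bt_k)=\sum_{k\ge0}\tilde P^kV(\bm0)\le\tilde V(\bm0)/\kappa<\infty .
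\]
Hence $\bE[T_r]<\infty$, and the series below converge absolutely.

The event $\{T_r\ge k\}$ and the iterate $\bt_k$ are independent of $\bxi_{k+1}$. On this event the update at index $k$ is carried out with probability $1-p(m_k)$. By \eqref{eq:stein} and \eqref{eq:ode},
\begin{align*}
\bE[\bt_{T_r}]&=\alpha\sum_{k\ge0}\bE\big[1_{\{T_r\ge k\}}h(m_k)\,\bxi_{k+1}\big]\\
&=\alpha\sum_{k\ge0}\bE\big[1_{\{T_r\ge k\}}h(m_k)\big]\,\bmu-\frac1r\,\Sigma\sum_{k\ge0}\bE\big[1_{\{T_r\ge k\}}p(m_k)\,\bt_k\big]\\
&=\alpha\,\bE[A_{T_r}]\,\bmu-\frac1r\,\Sigma\,\bE[\bt_{T_r}].
\end{align*}
Therefore $\bE[\bt_{T_r}]=\alpha r\,\bE[A_{T_r}]\,(\Sigma+rI_d)^{-1}\bmu$, and $\bE[A_{T_r}]\ge h(0)>0$.
\end{proof}

\section{Conclusions}
For Gaussian and elliptical classes, a constant step-size places no limit on the accuracy that can be extracted from one run of SGD. A weighted average of the iterates approaches the optimal linear classifier, and quantities observed during the run certify when a prescribed accuracy has been reached.

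The results have limits. The certified tests return an average and not the last iterate, need bounds on the spectrum of $\Sigma$, and add a constant factor to the cost of an iteration. The upper and lower bounds on the running time differ by the factor $1/\err^*$, and the test for the hinge loss depends polynomially on $1/\delta$. We assumed fresh samples at every step, did not optimize constants, and ran no experiments. The exact cancellation relies on the conditional mean of $\bxi$ given a margin being affine in that margin. How much bias the weights remove when this holds only approximately remains open.

\end{document}
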